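\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\argmax}{argmax}

\title{A Short Proof of the Infeasibility Result for Microclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Record linkage becomes difficult when many entities are crowded into a bounded feature space. Johndrow, Lum and Dunson made this precise for Gaussian mixtures with known parameters. The proportion of correctly assigned records concentrates around a value tending to zero, and the probability that every assignment is wrong has a positive limit. Their concentration bound rests on Hoeffding's inequality. We give a self-contained proof of both assertions, with the same constants, by integrating the binomial score function. The tail bound comes from a one-line estimate, with no moment generating function, optimization or auxiliary lemma. The argument also covers the two extreme mixture components, which the original result treats by an approximation. Counting them exactly divides the limiting probability by $e$.
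\end{abstract}

\section{Introduction}

The aim of record linkage is to decide which entity each record in a database describes, when no reliable identifier is available. A typical example is the merging of casualty lists, in which names, dates and places have been recorded with error. The classical approach of Fellegi and Sunter \cite{fs} compares records in pairs. Later work treats entities as clusters, and Miller et al.\ \cite{miller} introduced the term \emph{microclustering} for the regime in which every cluster holds a vanishing fraction of the data.

Limits on accuracy in this regime were obtained by Steorts et al.\ \cite{steorts} and by Johndrow et al.\ \cite{jld}; Binette and Steorts \cite[\S 6.4]{binette} review both. Our subject is the main result of the second paper, the infeasibility result for microclustering \cite[Remark 2.2]{jld}. It consists of a concentration inequality and a limit. The proof given there notes that the number of correct assignments is binomial and evaluates the limit, leaving the inequality implicit as a case of Hoeffding's. That inequality contains most of the work. The success probability can take any value in $(0,1)$, so the assertion is equivalent to the two-sided binomial tail bound of Okamoto \cite{okamoto} and Hoeffding \cite{hoeffding}, and a self-contained proof must establish this bound.

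Many proofs of binomial tail bounds are available (Mulzer \cite{mulzer}). Some, such as the combinatorial argument of Kuszmaul \cite{kuszmaul}, lose a constant in the exponent and do not suffice here. The shortest complete arguments we know are of two kinds. The first applies Markov's inequality to an exponential moment, factors that moment, bounds each factor by Hoeffding's lemma, and optimizes a free parameter. The lemma itself needs a second-order Taylor estimate. The second, found in Chen \cite{chen} and Mulzer \cite[\S 3.4]{mulzer}, compares two binomial distributions. It shows that their likelihood ratio is monotone in the count and evaluates the ratio at the threshold to obtain a relative entropy. To reach the required bound, one must then prove and apply the binary Pinsker inequality.

The second route is the closest to ours, and we take from it the comparison of two binomials. We also borrow the use of $s(1-s)\le 1/4$ from the textbook proof of Pinsker's inequality (Cover and Thomas \cite[Lemma 11.6.1]{ct}; in integral form, Polyanskiy and Wu \cite[Chapter 7]{pw}). The simplification is to apply this estimate directly to the derivative of the log likelihood at each count in the tail. The monotonicity argument, the evaluation of the relative entropy and the separate bound on it are then replaced by the single line \eqref{eq:key}. The same derivative, taken at count zero, gives the limit. No cited result is used in the proofs.

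\section{Preliminaries}

We use the setting of \cite{jld}. There are $N$ entities with known features $\mu_1,\dots,\mu_N\in\mathbb R$, and we observe $N$ records
\[
y_i=\mu_{k_i}+\sigma\varepsilon_i,\qquad i=1,\dots,N.
\]
The labels $k_i$ are uniform on $\{1,\dots,N\}$, the errors $\varepsilon_i$ are standard Gaussian, and all of these variables are independent. The noise level $\sigma>0$ is known. Write $\phi(\cdot\,;\mu,\sigma^2)$ for the Gaussian density and $\Phi$ for the standard Gaussian distribution function. Records are assigned by maximum likelihood,
\[
\widehat k(y)=\argmax_k \phi(y;\mu_k,\sigma^2),
\]
which selects the nearest mean. Remarks \ref{rem:names} and \ref{rem:main} are numbered to match their counterparts in \cite{jld}. All proofs are in the Appendix.

\subsection{Entities with identical features}

Before introducing noise, Johndrow et al.\ consider $n\ge1$ entities that share a name and have one record each. The records are matched to the entities by a uniformly random permutation, and $z$ is the number of correct matches. They bound $\mathbb E[z]$ by counting derangements, and suggest from numerical evidence that it equals one. This is the classical mean in the matching problem, and their bounds follow from it.

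\begin{remark}\label{rem:names}
We have $\mathbb E[z]=1$. In particular, with $\Gamma(n,1)=\int_1^\infty u^{n-1}e^{-u}\,du$,
\[
\frac{\Gamma(n,1)}{\Gamma(n)}\le \mathbb E[z]\le \frac{\Gamma(n,1)}{\Gamma(n)}+\frac{2^{n-1}}{(n-1)!}.
\]
\end{remark}

The main result does not depend on this remark.

\subsection{Analysis of equally spaced entities observed with noise}

Now fix $\ell>0$ and let consecutive means be $\delta_N=\ell/N$ apart. Apart from ties, which have probability zero, a record from an interior component is assigned correctly exactly when $\sigma|\varepsilon_i|<\delta_N/2$. This event has probability
\begin{equation}\label{eq:p}
p_N=\int_{-\delta_N/2}^{\delta_N/2}\phi(u;0,\sigma^2)\,du
=2\Phi\left(\frac{\ell}{2N\sigma}\right)-1 .
\end{equation}
The result in \cite{jld} is stated under the explicit convention that \eqref{eq:p} is used for the two extreme components as well. Under this convention the number of correct assignments is
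\[
X_N=\sum_{i=1}^N \mathbf 1\{\sigma|\varepsilon_i|<\delta_N/2\}.
\]

\begin{remark}[Infeasibility result of Johndrow, Lum and Dunson]\label{rem:main}
For all $\ell,\sigma>0$, $N\ge1$ and $t\ge0$,
\begin{equation}\label{eq:conc}
\pr\left(\left|\frac{X_N}{N}-\left\{2\Phi\left(\frac{\ell}{2N\sigma}\right)-1\right\}\right|>t\right)<2\exp(-2t^2N).
\end{equation}
For fixed $\ell$ and $\sigma$,
\begin{equation}\label{eq:lim}
\lim_{N\to\infty}\pr(X_N=0)
=\lim_{N\to\infty}\left[2-2\Phi\left(\frac{\ell}{2N\sigma}\right)\right]^N
=e^{-\ell/(\sqrt{2\pi}\sigma)}.
\end{equation}
\end{remark}

Since $p_N\to0$ and the bound in \eqref{eq:conc} is summable in $N$ for each $t>0$, the proportion $X_N/N$ tends to zero almost surely. Complete knowledge of the mixture is therefore not enough to resolve a positive fraction of the records when $\ell/\sigma$ is fixed.

\subsection{The effect of the extreme components}

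A record from the first or last component is also assigned correctly when its error is large and points away from the other means. Let $X_N^*=\sum_i\mathbf 1\{\widehat k(y_i)=k_i\}$ be the count that includes these records. The same proof applies to it.

\begin{remark}\label{rem:exact}
Let $p_N^*=p_N+(1-p_N)/N$. For $N\ge2$ and $t\ge0$,
\[
\pr\left(\left|X_N^*/N-p_N^*\right|>t\right)<2\exp(-2t^2N),
\]
and for fixed $\ell$ and $\sigma$,
\[
\lim_{N\to\infty}\pr(X_N^*=0)=e^{-1-\ell/(\sqrt{2\pi}\sigma)}.
\]
\end{remark}

The convention thus changes the expected proportion by less than $1/N$, but it changes the limit by a factor of $e$. It also matters for \eqref{eq:conc} in small samples. If $N=2$, $p_2<0.2$ and $t=0.8$, then $\pr(X_2^*=2)>1/4>2e^{-2.56}$, so \eqref{eq:conc} would fail with $X_2^*$ in place of $X_2$. The convention should therefore be read as a hypothesis of the original statement, although the qualitative conclusion holds without it.

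\section{Discussion}

Both parts of the infeasibility result follow from the formula for the binomial score. The ingredients are classical, and the saving comes from combining them so that no intermediate theorem is needed. The longer routes yield more, namely a relative entropy exponent or a bound for general bounded summands, but the infeasibility result uses neither.

The Gaussian assumption enters only through the nearest-mean rule and \eqref{eq:p}. If the noise has any continuous symmetric density $f$ that is strictly decreasing on $[0,\infty)$, the proof is unchanged with $p_N=\int_{-\delta_N/2}^{\delta_N/2}f$. The limit in \eqref{eq:lim} then becomes $e^{-\ell f(0)}$.

\appendix
\section{Appendix}

\subsection{Proof of Remark \ref{rem:names}}

Each of the $n$ records is matched correctly with probability $1/n$, so $\mathbb E[z]=1$. The bounds follow from
\[
0\le 1-\frac{\Gamma(n,1)}{\Gamma(n)}
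=\frac{1}{(n-1)!}\int_0^1u^{n-1}e^{-u}\,du\le\frac{1}{(n-1)!}
\]
and $1\le 2^{n-1}$. \qed

\subsection{Proof of Remark \ref{rem:main}}\label{app:main}

Write $p=p_N\in(0,1)$. The indicators defining $X_N$ are independent with mean $p$, so $\pr(X_N=j)=b_j(p)$, where $b_j(s)=\binom Nj s^j(1-s)^{N-j}$. The score is
\begin{equation}\label{eq:score}
\frac{d}{ds}\log b_j(s)=\frac{j-Ns}{s(1-s)},\qquad 0<s<1.
\end{equation}

\emph{The inequality.} The case $t=0$ is trivial, so let $t>0$ and $q=p+t$. If $Nq<j\le N$, then $q<1$, and for $s\in[p,q]$ we have $j-Ns>N(q-s)\ge0$ and $s(1-s)\le1/4$. Hence
\begin{equation}\label{eq:key}
\log\frac{b_j(q)}{b_j(p)}=\int_p^q\frac{j-Ns}{s(1-s)}\,ds>4N\int_p^q(q-s)\,ds=2t^2N.
\end{equation}
Thus $b_j(p)<e^{-2t^2N}b_j(q)$. The $b_j(q)$ sum to at most one, so summing over these $j$ gives
\[
\pr(X_N/N>p+t)<e^{-2t^2N}.
\]
This also holds when there is no such $j$, since the left side is then zero. The same argument for $N-X_N$, which is binomial with parameter $1-p$, gives $\pr(X_N/N<p-t)<e^{-2t^2N}$. Adding the two bounds proves \eqref{eq:conc}.

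\emph{The limit.} We have $\pr(X_N=0)=(1-p_N)^N$, which is the middle expression in \eqref{eq:lim}. Integrating \eqref{eq:score} with $j=0$ gives
\[
Np_N\le-\log\pr(X_N=0)=\int_0^{p_N}\frac{N}{1-s}\,ds\le\frac{Np_N}{1-p_N}.
\]
By \eqref{eq:p}, $Np_N$ is $\ell$ times the average of $\phi(\cdot\,;0,\sigma^2)$ over an interval shrinking to the origin. Therefore $Np_N\to\ell/(\sqrt{2\pi}\sigma)$ and $p_N\to0$, and \eqref{eq:lim} follows. \qed

\subsection{Proof of Remark \ref{rem:exact}}

A record from either extreme component is assigned correctly with probability $\Phi\{\delta_N/(2\sigma)\}=(1+p_N)/2$. Averaging over the label, each record is correct with probability
\[
\frac{(N-2)p_N+(1+p_N)}{N}=p_N^*\in(0,1).
\]
The pairs $(k_i,y_i)$ are independent, so $X_N^*$ is binomial with parameter $p_N^*$. Section \ref{app:main} now applies with $p_N^*$ in place of $p_N$, using $Np_N^*=Np_N+1-p_N\to1+\ell/(\sqrt{2\pi}\sigma)$. \qed

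\end{document}
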